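# A short proof of a corrected oracle property for modal regression in partially linear models with large-dimensional covariates

Claude

*Autonomous unpublished manuscript*

**Abstract** Yang, Li and Yang (2020) stated an oracle property for penalized local modal regression in partially linear models with $p=o(\sqrt n)$ covariates. We show by two counterexamples that the statement is false under its printed conditions, and we give a short proof of a corrected version. The corrected theorem assumes an orthogonality condition, kernel smoothers accurate to order $o(n^{-1/4})$, constants that are uniform in $n$, and nonzero coefficients that exceed a suitable multiple of the regularization parameter. It covers $p=o(\sqrt n)$ when the centered covariates have bounded fourth moments in every direction, and $p=o(n^{1/3})$ under third moments. The convergence rate, sparsity and asymptotic normality all follow from one linearization of the score.

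**Keywords** Partially linear models · Modal regression · Oracle property · Contraction principle

## 1 Introduction

Let $(X_i,Y_i,Z_i)$, $i=1,\dots,n$, be independent observations from the partially linear model (PLM)

$$Y=X^T\beta_0+f(Z)+\varepsilon,\qquad E(\varepsilon\mid X,Z)=0,\tag{1}$$

where $X\in\mathbb R^p$, $Z\in\mathbb R^q$ and $f$ is unknown. The dimension $q$ is fixed, while $p$ and the law of the data may depend on $n$. Robinson (1988) and Speckman (1988) estimated $\beta_0$ by regressing kernel residuals of $Y$ on those of $X$. Zhu et al. (2013) studied a robust penalized version with growing $p$. Yang et al. (2020), hereafter YLY, combined these residuals with the local modal regression (LMR) loss of Yao et al. (2012) and the SCAD penalty of Fan and Li (2001). Their main result, Theorem 5, is the oracle property.

The proof in YLY follows Fan and Li (2001) and Fan and Peng (2004). It expands the objective to third order for the rate, proves a separate lemma for sparsity, and expands the score for normality. In the likelihood setting of Fan and Peng, this route needs $p^5/n\to0$. Other approaches to growing dimension use stochastic equicontinuity (He and Shao 2000) or fixed-point theorems with control of the sample Hessian (Kuchibhotla 2018). Gauss and Nagler (2024) use chaining and obtain normality of linear-model M-estimators when $p^2\log n/n\to0$. The PLM has a further difficulty, because the residuals are estimated from the whole sample. YLY discard the resulting errors on the ground that each is $o_p(1)$. This step is invalid, and **their theorem is false as printed**. We therefore prove a corrected statement.

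This paper makes three contributions. First, we linearize the score after multiplication by an arbitrary matrix of Frobenius norm at most one. One choice of the matrix gives the rate and sparsity, and another gives normality. Second, we prove the linearization from one second-moment calculation and one use of the contraction principle. No expansion of the objective, chaining, uniform kernel rate or sample splitting is needed. Third, we show that neither of the two main added hypotheses, orthogonality and small smoothing bias, can be deleted.

The individual tools are known. Uniform linearization of a score appears in Bickel (1975) and Welsh (1989), and locating a root from the sign of the score on a sphere in Portnoy (1984). Solving the problem on the true support and then checking the other coordinates is the method of Fan and Lv (2011) and Loh (2017). For contraction applied to Lipschitz losses see van de Geer (2008). For orthogonality and $n^{-1/4}$ rates see Chernozhukov et al. (2018).

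Section 2 states the linearization and Sect. 3 the oracle property. Section 4 verifies the smoothing condition for standard designs, Sect. 5 gives the counterexamples, and Sect. 6 concludes. The proofs are in the Appendix.

## 2 Robust estimation procedure

### 2.1 The LMR criterion

For a kernel $K\ge0$ with $K(0)>0$ and bandwidths $d_1,d_2$, put

$$w^{(l)}_{ij}=\frac{K\{(Z_j-Z_i)/d_l\}}{\sum_{t=1}^nK\{(Z_t-Z_i)/d_l\}},\qquad \widehat x_i=X_i-\sum_jw^{(1)}_{ij}X_j,\qquad \widehat Y_i=Y_i-\sum_jw^{(2)}_{ij}Y_j .$$

Let $\phi_h$ be the $N(0,h^2)$ density, with $h$ fixed, and let $\psi=-\phi_h'$. The LMR criterion and its gradient are

$$R(\beta)=\frac1n\sum_i\phi_h(\widehat Y_i-\widehat x_i^T\beta),\qquad \nabla R(\beta)=\frac1n\sum_i\widehat x_i\,\psi(\widehat Y_i-\widehat x_i^T\beta).$$

Theorems 1 and 2 use only that $\psi,\psi',\psi''$ are bounded.

### 2.2 Theoretical properties

Write $m(Z)=E(X\mid Z)$, $x=X-m(Z)$, $r=\sqrt{p/n}$, and

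$$T=\frac1n\sum_ix_i\psi(\varepsilon_i),\qquad H=E\{\psi'(\varepsilon)xx^T\},\qquad \Omega=E\{\psi(\varepsilon)^2xx^T\}.$$

In the notation of YLY, $H=-\Sigma_1$ and $\Omega=\Sigma_2$. The symbol $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices. Positive constants $c,C$ do not depend on $n$ and may change between lines. We use the following conditions.

**(C1)** For some fixed $\kappa\in[3,4]$, we have $p=o(n^{1-2/\kappa})$ and $E(|u^Tx|^\kappa\mid Z)\le C$ for all unit vectors $u$. Also $E(|\varepsilon|^3\mid Z)\le C$, and the eigenvalues of $H$ are at least $c$.

**(C2)** $E\{\psi(\varepsilon)\mid X,Z\}=0$ and $E\{\psi'(\varepsilon)x\mid Z\}=0$.

**(C3)** For both sets of weights,

$$E\sum_i\max_jw_{ij}=o(\sqrt n),\qquad E\sum_i\Big\{\sum_jw_{ij}g(Z_j)-g(Z_i)\Big\}^2=o(\sqrt n),$$

uniformly over $g=f$ and $g=u^Tm$ with $\|u\|=1$. Either $d_1=d_2$ or $\|\beta_0\|\le C$.

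*Remark 1* Condition (A1) of YLY asks that $\operatorname{cov}(x)$ be positive definite and that $\|X\|$ and $\varepsilon$ have finite conditional third moments. It does not say how the bounds depend on $n$. Uniform bounds would force $p$ to stay bounded, and that case is covered by $\kappa=3$. For growing $p$ some rescaled condition is needed, and (C1) is ours. For a fixed law, the eigenvalue bound follows from their (A1) and (A6).

The first half of (C2) is in their (A7). The second half is added. It holds if $\varepsilon$ and $X$ are independent given $Z$, so the error law may depend on $Z$. Condition (C3) replaces their (A2)–(A4) and is verified in Sect. 4. Their remaining continuity conditions are not used.

**Theorem 1** *Assume (C1)–(C3). For every fixed $M$ and every sequence of nonrandom matrices $A$ with $p$ columns and $\|A\|\le1$,*

$$\sup_{\|\delta\|\le Mr}\big\|A\{\nabla R(\beta_0+\delta)-T+H\delta\}\big\|=o_p(n^{-1/2}).\tag{2}$$

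The number of rows of $A$ is unrestricted. We will take $A=I_p/\sqrt p$ and $A=u^T$.

## 3 Variable selection procedure

### 3.1 The penalized criterion

The penalized LMR criterion of YLY, divided by $n$, is

$$Q(\beta)=R(\beta)-\sum_{j=1}^pP_\lambda(|\beta_j|),$$

where $P_\lambda$ is continuous on $[0,\infty)$ and differentiable on $(0,\infty)$. Suppose that exactly the first $k$ coordinates of $\beta_0$ are nonzero, where $k$ may grow with $n$. The subscript $a$ selects these active coordinates, or the corresponding block of a matrix, and $b$ selects the others. Set

$$s=\big(P'_\lambda(|\beta_{0j}|)\operatorname{sgn}\beta_{0j}\big)_{j\le k},\qquad \Psi=\operatorname{diag}\big(P''_\lambda(|\beta_{0j}|)\big)_{j\le k}.$$

### 3.2 Theoretical properties

**(C4)** We have $\lambda\to0$, $\lambda/r\to\infty$, $\max_j|s_j|=O(n^{-1/2})$, $\max_j|\Psi_{jj}|\to0$, and

$$\liminf_{n\to\infty}\,\liminf_{t\to0^+}P'_\lambda(t)/\lambda>0.$$

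For positive constants $M_1,M_2,M_3$ with $M_3>M_1$, the function $P''_\lambda$ is $M_2$-Lipschitz on $(M_1\lambda,\infty)$, and $\min_{j\le k}|\beta_{0j}|\ge M_3\lambda$.

Only the last inequality is added to the penalty conditions of YLY. It is a weaker form of the signal condition of Fan and Peng (2004), and it is automatic if the nonzero coefficients stay away from zero.

**Theorem 2 (oracle property)** *Assume (C1)–(C4). There is an estimator $\widehat\beta$ with $\|\widehat\beta-\beta_0\|=O_p(\sqrt{p/n})$ which, with probability tending to one, is a local maximizer of $Q$. It has the following properties.*

*(a) Sparsity: $\Pr(\widehat\beta_b=0)\to1$.*

*(b) Asymptotic normality: for any nonrandom unit vectors $u\in\mathbb R^k$,*

$$\sqrt n\,u^T\{(H_a+\Psi)(\widehat\beta_a-\beta_{0a})+s\}=\sqrt n\,u^TT_a+o_p(1).\tag{3}$$

*This converges in distribution to $N(0,\nu)$ whenever $u^T\Omega_au\to\nu$.*

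*If also $P'_\lambda(t)\ge c\lambda$ for $0<t\le c\lambda$, as is true for SCAD, then (a) and (b) hold for every sequence of local maximizers with error $O_p(\sqrt{p/n})$.*

*Remark 2* When $k$ grows, a normal limit has to be expressed through linear combinations, as in (b). When $k$ is fixed and $\Omega_a$ converges, the Cramér–Wold device gives the vector limit. YLY print $\Sigma_1^{(1)}+\Psi$, whereas the correct matrix is $H_a+\Psi=-\Sigma_1^{(1)}+\Psi$. The sign is immaterial when $s=0$ and $\Psi=0$.

The same proof gives the corrected form of their Theorems 1 and 2.

**Corollary 1** *Under (C1)–(C3), with probability tending to one $R$ has a local maximizer $\widetilde\beta$, with $\|\widetilde\beta-\beta_0\|=O_p(\sqrt{p/n})$. For any nonrandom unit vectors $u\in\mathbb R^p$, we have $\sqrt n\,u^T(\widetilde\beta-\beta_0)\to N(0,\nu)$ in distribution whenever $u^TH^{-1}\Omega H^{-1}u\to\nu$.*

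## 4 Bandwidth conditions

Condition (A2) of YLY is

$$nd_l^8\to0,\qquad nd_l^{2q}\to\infty,\qquad l=1,2.\tag{4}$$

This whole range is admissible when the design density vanishes smoothly at the edge of its support.

**Proposition 1** *Assume (4). Let $K$ be a bounded, symmetric, compactly supported density that is bounded away from zero near the origin. Let $Z$ have a fixed density $\rho$ with bounded support. Suppose that on the convex hull of this support the gradients of $f$ and $u^Tm$ are bounded and Lipschitz, uniformly in $n$ and $\|u\|=1$. Then the two displayed bounds in (C3) hold in each of the following cases:*

*(i) $\sqrt\rho$ is Lipschitz on $\mathbb R^q$;*

*(ii) the support is convex, $\rho$ is Lipschitz and bounded away from zero on it, and $nd_l^6\to0$.*

## 5 Two counterexamples

Take $p=q=1$, $\beta_0=1$, $K=\frac12\mathbf 1_{[-1,1]}$, $d_1=d_2=d$, and the SCAD penalty with $\lambda=n^{-1/4}$. Let $Z\sim U[0,1]$ and $x\sim U[-1,1]$ be independent, and put $X=m(Z)+x$. Given $(x,Z)$, let $\varepsilon\sim N(0,\omega(x))$. Consider two models:

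(I) $f(z)=z^2$, $\ m=0$, $\ \omega(x)=2+x$, $\ d=n^{-2/11}$;

(II) $f(z)=m(z)=z$, $\ \omega=1$, $\ d=n^{-2/15}$.

In both, the conditional error law is symmetric and varies continuously, and for every $h>0$,

$$J(x):=E\{\psi'(\varepsilon)\mid x,Z\}=(2\pi)^{-1/2}\{h^2+\omega(x)\}^{-3/2}>0 .$$

Both models therefore satisfy all the hypotheses of Theorem 5 of YLY.

**Proposition 2** *In models (I) and (II), for every fixed $M$, with probability tending to one neither $R$ nor $Q$ has a stationary point in $|\beta-\beta_0|\le Mn^{-1/2}$.*

Hence Theorems 1, 2, 4 and 5 of YLY fail as printed. Appending independent inactive covariates gives a counterexample to their Theorem 5 with growing $p$. Indeed, the active coordinate of a sparse local maximizer is stationary for the one-dimensional problem.

Among (C1)–(C4), model (I) violates only the second half of (C2), as Proposition 1(ii) shows. Model (II) violates only the bias bound in (C3). Neither hypothesis can therefore be deleted from Theorem 2.

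## 6 Concluding discussion

Under (C1)–(C4), the oracle property is a direct consequence of the linearization (2). The estimator, the penalty class and, under fourth moments, the growth condition $p^2/n\to0$ are those of YLY.

We have not shown that every added condition is necessary. In particular, with third moments alone our argument reaches only $p=o(n^{1/3})$, and we leave the range up to $o(\sqrt n)$ open in that case. We do not treat the separate results of YLY on the estimation of $f$.

## Appendix: Proofs of Theorems

By (C1) and Minkowski's inequality applied to the squared coordinates of $Ax$,

$$E(\|Ax\|^\kappa\mid Z)\le C\|A\|^\kappa\quad\text{for every nonrandom matrix }A.\tag{5}$$

Condition (C1) also implies $p=o(\sqrt n)$.

For a vector $V_i$ computed from the $i$th observation, put $V_i^\circ=V_i-E(V_i\mid Z_i)$. For either set of weights, define the smoothing error

$$e_i(V)=\sum_jw_{ij}V_j-E(V_i\mid Z_i)=b_i+\sum_jw_{ij}V_j^\circ .$$

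The bias $b_i$ depends only on $Z_1,\dots,Z_n$.

**Lemma 1** *Assume the first bound in (C3). Let $U_i,V_i$ be vectors of any dimensions computed from the $i$th observation. Suppose that $E(\|U_i\|^3+\|V_i^\circ\|^3\mid Z_i)\le C$ and $E\sum_i\|b_i\|^2=o(\sqrt n)$. Then $e_i=e_i(V)$ satisfies*

*(i) $\sum_i\{\|U_i\|\|e_i\|^2+\|U_i\|^2\min(1,\|e_i\|^2)\}=o_p(\sqrt n)$;*

*(ii) $\|\sum_iU_ie_i^T\|=o_p(\sqrt n)$, provided that $E(U_i\mid Z_i)=0$.*

*Proof of Lemma 1* Let $E_Z$ denote expectation given $Z_1,\dots,Z_n$, and put $\tau_i=\max_jw_{ij}\le1$. Then $\sum_jw_{ij}^2\le\tau_i$.

(i) The vector $e_i'=e_i-w_{ii}V_i^\circ$ is conditionally independent of $U_i$, and $E_Z\|e_i'\|^2\le\|b_i\|^2+C\tau_i$. Moreover,

$$\|e_i\|^2\le2\|e_i'\|^2+2\tau_i\|V_i^\circ\|^2,\qquad \min(1,\|e_i\|^2)\le2\|e_i'\|^2+2\tau_i\|V_i^\circ\| .$$

By Hölder's inequality, the $i$th summand in (i) has conditional mean at most $C(\|b_i\|^2+\tau_i)$. Sum over $i$ and apply Markov's inequality.

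(ii) Write

$$\sum_iU_ie_i^T=\sum_iw_{ii}U_iV_i^{\circ T}+\sum_iU_ib_i^T+\sum_{i\ne j}w_{ij}U_iV_j^{\circ T}.$$

The norm of the first sum has conditional mean at most $C\sum_i\tau_i$. The second sum has conditional mean square at most $C\sum_i\|b_i\|^2$. In the third, the $(i,j)$ term is conditionally orthogonal to all terms except itself and the $(j,i)$ term. Its conditional mean square is therefore at most $C\sum_{i,j}w_{ij}^2\le C\sum_i\tau_i$. All three bounds have expectation $o(\sqrt n)$. □

The next lemma uses two textbook inequalities (Ledoux and Talagrand 1991, Lemma 6.3 and Theorem 4.12). Let $\eta_i$ be independent random signs, independent of the data.

*Symmetrization.* For independent integrable random elements $\zeta_i$ of a separable Banach space,
$$E\Big\|\sum_i(\zeta_i-E\zeta_i)\Big\|\le2E\Big\|\sum_i\eta_i\zeta_i\Big\|.$$

*Contraction.* If each $g_i:\mathbb R\to\mathbb R$ is 1-Lipschitz with $g_i(0)=0$, and $S\subset\mathbb R^n$ is bounded, then
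$$E\sup_{t\in S}\Big\{\sum_i\eta_ig_i(t_i)\Big\}^2\le4E\sup_{t\in S}\Big(\sum_i\eta_it_i\Big)^2.$$

**Lemma 2** *Assume (C1). Let $\|A\|\le1$ and $\xi_i=Ax_i$. Let $g(\varepsilon,t)$ be $C$-Lipschitz in $t$, with $g(\varepsilon,0)=0$. Then, for fixed $M$,*

$$E\sup_{\|\delta\|\le Mr}\Big\|\sum_i\big[\xi_ig(\varepsilon_i,x_i^T\delta)-E\{\xi_ig(\varepsilon_i,x_i^T\delta)\}\big]\Big\|=o(\sqrt n).$$

*Proof of Lemma 2* We may assume that $g$ is 1-Lipschitz. Symmetrize and condition on the data. For the $l$th coordinate, apply contraction with $t_i=\xi_{il}x_i^T\delta$ and $g_i(t)=\xi_{il}g(\varepsilon_i,t/\xi_{il})$, taking $g_i=0$ if $\xi_{il}=0$. This gives

$$E_\eta\sup_\delta\Big\{\sum_i\eta_i\xi_{il}g(\varepsilon_i,x_i^T\delta)\Big\}^2\le4M^2r^2E_\eta\Big\|\sum_i\eta_i\xi_{il}x_i\Big\|^2=4M^2r^2\sum_i\xi_{il}^2\|x_i\|^2 .$$

Sum over $l$ and use Jensen's inequality. The expectation in the lemma is then at most

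$$4Mr\,E\Big(\sum_i\|\xi_i\|^2\|x_i\|^2\Big)^{1/2}\le4Mr\big\{nE(\|\xi_1\|\|x_1\|)^{\kappa/2}\big\}^{2/\kappa}\le CMr\,n^{2/\kappa}\sqrt p .$$

The first inequality holds because the $\ell^2$ norm is at most the $\ell^{\kappa/2}$ norm, together with Jensen's inequality. The second follows from Cauchy–Schwarz and (5). The last expression equals $CMp\,n^{2/\kappa-1/2}=o(\sqrt n)$. □

*Proof of Theorem 1* All bounds below are uniform over $\|\delta\|\le Mr$. Superscripts on $e_i$ indicate the bandwidth. Put $\xi_i=Ax_i$, $t_i=x_i^T\delta$ and $D_i=e_i^{(1)}(AX)$. Then

$$A\widehat x_i=\xi_i-D_i,\qquad \widehat Y_i-\widehat x_i^T(\beta_0+\delta)=\varepsilon_i-t_i-v_i,$$

where

$$v_i=e_i^{(2)}\big(f(Z)+\varepsilon\big)+\big\{e_i^{(2)}(X^T\beta_0)-e_i^{(1)}(X^T\beta_0)\big\}-(\delta/r)^Te_i^{(1)}(rX).$$

The term in braces vanishes if $d_1=d_2$, and otherwise $\|\beta_0\|\le C$. Also $\|rI_p\|=p/\sqrt n\to0$ and $\|\delta/r\|\le M$. By (5) and (C3), Lemma 1 therefore applies to $D_i$ and to each smoothing error that remains in $v_i$.

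Lemma 2 with $A=I_p/\sqrt p$ and $g(\varepsilon,t)=t$ gives $\|\sum_i(x_ix_i^T-Exx^T)\delta\|=o_p(\sqrt{np})$. Hence

$$\sum_it_i^2\le CM^2nr^2+Mr\,o_p(\sqrt{np})=O_p(p)=o_p(\sqrt n).\tag{6}$$

Since $\psi'$ and $\psi''$ are bounded,

$$|\psi(\varepsilon-t-v)-\psi(\varepsilon-t)+\psi'(\varepsilon)v|\le C|v|\min(1,|t|+|v|)\le C\{v^2+\min(1,|v|)|t|\},$$

and $|\psi(\varepsilon-t-v)-\psi(\varepsilon)|\le C(|t|+|v|)$. Bounding products by sums of squares, we obtain

$$nA\nabla R(\beta_0+\delta)=\sum_i\xi_i\psi(\varepsilon_i-t_i)-\sum_i\xi_i\psi'(\varepsilon_i)v_i-\sum_i\psi(\varepsilon_i)D_i+\Delta,\tag{7}$$

with

$$\|\Delta\|\le C\sum_i\big\{(1+\|\xi_i\|)v_i^2+\|\xi_i\|^2\min(1,v_i^2)+\|D_i\|^2+t_i^2\big\}.$$

Lemma 1(i) with $U_i=1+\|\xi_i\|$, together with (6), shows that $\Delta=o_p(\sqrt n)$. By (C2), Lemma 1(ii) applies with $U_i=\xi_i\psi'(\varepsilon_i)$ and with $U_i=\psi(\varepsilon_i)$. Thus the second and third sums in (7) are also $o_p(\sqrt n)$.

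For the first sum, Lemma 2 with $g(\varepsilon,t)=\psi(\varepsilon-t)-\psi(\varepsilon)$ gives

$$\sum_i\xi_i\psi(\varepsilon_i-t_i)=nAT+nE\{\xi_1g(\varepsilon_1,t_1)\}+o_p(\sqrt n).$$

By Taylor's formula, the middle term differs from $-nAH\delta$ by at most $CnE(\|\xi_1\|t_1^2)$. By Hölder's inequality this is at most $CM^2p=o(\sqrt n)$, which proves (2). □

*Proof of Theorem 2* We have $E\|T\|^2\le Cr^2$ and $\|s\|=O(r)$. The eigenvalues of $H$ are bounded above, and those of $H_a+\Psi$ are eventually at least $c/2$. Theorem 1 with $A=I_p/\sqrt p$ gives $\nabla R(\beta_0+\delta)=T-H\delta+o_p(r)$ uniformly on $\|\delta\|\le Mr$. In particular,

$$\sup_{\|\delta\|\le Mr}\|\nabla R(\beta_0+\delta)\|=o_p(\lambda).\tag{8}$$

Since $r=o(\lambda)$, on this ball the active coordinates keep their signs and exceed $M_1\lambda$ in absolute value. The gradient of the penalty in these coordinates is therefore $s+\Psi\delta_a+O(\|\delta\|^2)$, and $r^2=o(n^{-1/2})$. Hence, when $\delta_b=0$,

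$$\nabla_aQ(\beta_0+\delta)=T_a-s-(H_a+\Psi)\delta_a+\Gamma(\delta),\qquad \sup_\delta\|\Gamma(\delta)\|=o_p(r).\tag{9}$$

Theorem 1 with $A=(u^T,0)$ gives in addition

$$\sup_\delta|u^T\Gamma(\delta)|=o_p(n^{-1/2}).\tag{10}$$

*Existence and rate.* Statements (8) and (9) hold for every fixed $M$. By a diagonal argument, they also hold for some $M_n\to\infty$ with $M_nr=o(\lambda)$. Let $\widehat\delta$ maximize $Q(\beta_0+\delta)$ over $\{\delta_b=0,\ \|\delta\|\le M_nr\}$, and put $\widehat\beta=\beta_0+\widehat\delta$. Uniformly on the sphere $\|\delta_a\|=M_nr$, (9) gives

$$\delta_a^T\nabla_aQ(\beta_0+\delta)\le M_nr\{O_p(r)-cM_nr/2\}.$$

The right side is negative with probability tending to one. On that event the maximizer is not on the sphere, so $\nabla_aQ(\widehat\beta)=0$. Equation (9) then yields $\|\widehat\delta\|=O_p(r)$.

*Local maximality and sparsity.* By (C4), there is $c'>0$ such that, for each large $n$, we have $P_\lambda(t)-P_\lambda(0)\ge c'\lambda t$ for all sufficiently small $t\ge0$. By (8), with probability tending to one all partial derivatives of $R$ are smaller than $c'\lambda$ in absolute value near $\widehat\beta$. Thus $Q(\beta_a,\beta_b)\le Q(\beta_a,0)\le Q(\widehat\beta)$ for all $\beta$ close enough to $\widehat\beta$. So $\widehat\beta$ is a local maximizer in $\mathbb R^p$, and (a) holds by construction.

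*Normality.* Put $\nabla_aQ(\widehat\beta)=0$ in (9). Since $\widehat\delta=O_p(r)$, (10) gives (3). The variables $u^Tx_{ia}\psi(\varepsilon_i)$ are independent and centered, with variance $u^T\Omega_au$ and bounded third absolute moments. The limit follows from Lyapunov's theorem if $\nu>0$, and from Chebyshev's inequality if $\nu=0$.

*Other local maximizers.* Suppose that $P'_\lambda\ge c\lambda$ on $(0,c\lambda]$, and let $\check\beta$ be any local maximizer with error $O_p(r)=o_p(\lambda)$. If $\check\beta_j\ne0$ for some $j>k$, then $P'_\lambda(|\check\beta_j|)=|\partial_jR(\check\beta)|\le\|\nabla R(\check\beta)\|$. By (8), the probability that such a $j$ exists tends to zero. This gives (a), and the normality step applies unchanged. □

*Proof of Corollary 1* Repeat the existence step with no penalty and with all coordinates treated as active. Then apply Theorem 1 with $A=cu^TH^{-1}$, followed by the same central limit argument. □

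*Proof of Proposition 1* Write $d=d_l$, $z_{ij}=(Z_j-Z_i)/d$, $N_i=\sum_jK(z_{ij})$ and $G_i=\sum_jz_{ij}K(z_{ij})$.

We use a standard covering argument (cf. Györfi et al. 2002, Chap. 5). Partition the support into $O(d^{-q})$ cells so small that $K(z_{ij})\ge c$ whenever $Z_i$ and $Z_j$ share a cell. The points of one cell contribute at most $1/c$ to $\sum_iN_i^{-1}$. Therefore

$$\sum_i\max_jw_{ij}\le C\sum_iN_i^{-1}\le Cd^{-q}=o(\sqrt n).\tag{11}$$

By Taylor's formula, the bias at $Z_i$ is at most $Cd\|G_i\|/N_i+Cd^2$ in absolute value, and always $\|G_i\|/N_i\le C$. Condition on $Z_i=z$. In case (ii), first exclude the strip of width $O(d)$ where the kernel window meets the boundary. We claim that

$$E(\|G_i\|^2/N_i^2\mid Z_i=z)\le C\{d^2+(nd^q)^{-1}\}/\rho(z).\tag{12}$$

Fix a large constant $C_0$. If $\rho(z)\le C_0d^2$, the claim is trivial. Otherwise, the Lipschitz property of $\sqrt\rho$ shows that on the window $\rho$ differs from $\rho(z)$ by at most $Cd\sqrt{\rho(z)}\le\rho(z)/2$. Put $\mu=nd^q\rho(z)$. Using the symmetry of $K$, we have conditionally

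$$EN_i\ge c\mu,\qquad \|EG_i\|\le C\mu d/\sqrt{\rho(z)},\qquad \operatorname{Var}N_i+E\|G_i-EG_i\|^2\le C\mu .$$

The inequality $(EN_i)\|G_i\|/N_i\le\|G_i\|+C|N_i-EN_i|$ now gives (12).

Integrate (12) against $\rho$ over its bounded support. The expected sum of squared biases is $O(nd^4+d^{2-q})$, plus $O(nd^3)$ from the strip in case (ii). The bandwidth conditions make each term $o(\sqrt n)$. □

*Proof of Proposition 2* Let $B_g(z)$ be the average of $g(t)-g(z)$ over $t\in[z-d,z+d]\cap[0,1]$. Given $Z_i$ and the set of indices in its window, the other observations in that window are independent, with $Z$ uniform on it. So the kernel average of $X$, or of $f(Z)+\varepsilon$, differs from the corresponding window mean by an error with mean square at most $CE(N_i^{-1})$.

By (11) and Cauchy–Schwarz, the average absolute size of these errors is $O_p\{(nd)^{-1/2}\}$. Up to these errors,

$$\widehat x_i=x_i-B_m(Z_i),\qquad \widehat Y_i-\widehat x_i\beta_0=\varepsilon_i-B_f(Z_i).$$

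The $\widehat x_i$ are bounded, and $\psi$ is bounded and Lipschitz. Chebyshev's inequality therefore gives, uniformly in $|\delta|\le Mn^{-1/2}$,

$$R'(\beta_0+\delta)=E\big[\{x-B_m(Z)\}\psi\{\varepsilon-B_f(Z)\}\big]+O_p\{(nd)^{-1/2}\}.$$

Since $\psi$ is odd and $\psi'''$ is bounded, $E\{\psi(\varepsilon-b)\mid x,Z\}=-bJ(x)+O(|b|^3)$. Also $B_f=O(d)$ on the two boundary strips of width $d$ and $B_f=O(d^2)$ elsewhere, so $E|B_f|^3=O(d^4)$. Hence

$$R'(\beta_0+\delta)=-E\{xJ(x)\}\,EB_f+EJ(x)\,E(B_mB_f)+O(d^4)+O_p\{(nd)^{-1/2}\}.$$

In model (I), $B_m=0$, and $E\{xJ(x)\}<0$ because $J$ is strictly decreasing. We have $B_f=d^2/3$ on $[d,1-d]$ and $B_f=O(d^2)$ on $[0,d]$. For $0\le y\le d$ we have $B_f(1-y)=y-d+O(d^2)$. Thus $EB_f=-d^2/6+O(d^3)$. The leading term has exact order $n^{-8/22}$, while $(nd)^{-1/2}=n^{-9/22}$.

In model (II), $E\{xJ(x)\}=0$ and $E(B_mB_f)=2\int_0^d\{(d-z)/2\}^2dz=d^3/6$. The leading term has exact order $n^{-12/30}$, while $(nd)^{-1/2}=n^{-13/30}$.

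In both models, with probability tending to one $R'$ has no zero on the interval. For large $n$ the SCAD penalty is constant there, so $Q'=R'$. □
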